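\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\def\pspace{\mbox{\textsc{PSpace}}}
\def\pclass{\mbox{\textsc{P}}}
\def\np{\mbox{\textsc{NP}}}
\def\N{\mathbf{N}}
\def\Z{\mathbf{Z}}
\def\dyn{\mathbf{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large\bf Opinion evolution among friends and foes:\\ a classification of the Life-like rules}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Individuals in an undirected network of trusting and distrusting relationships hold opinion 0 or 1 and revise it synchronously. A {\em Life-like} rule is a pair of arbitrary sets $B,S\subseteq\N$, the same for all individuals: an individual adopts opinion 1 if the number of neighbors pushing it to 1 lies in $B$, and keeps opinion 1 if that number lies in $S$. Under threshold rules, only polynomially many opinion configurations are met. This paper classifies all Life-like rules on signed graphs. The polynomial bound holds exactly for the threshold rules, their order-reversed versions, the rules under which one opinion is never abandoned, and one further rule. For the four parity rules, it is \np-complete to decide whether a given set of individuals ever agrees on opinion 1. For every other rule, this problem and the reachability of a configuration are \pspace-hard on graphs whose degree is bounded in terms of the rule. On unsigned graphs, the polynomial bound holds for exactly one additional one-parameter family, and the agreement problem is \np-hard for all remaining rules. Among these, it is \pspace-complete whenever $B$ and $S$ are finite and for the overpopulation rules.
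\end{abstract}

\section{Introduction}
What a person thinks of a product or a proposal depends on what friends think and often, with the opposite sign, on what opponents think. Deterministic opinion dynamics describe this by a signed graph whose nodes repeatedly apply a local rule. The basic questions concern reachability: will the network reach a given configuration, will a given group agree, will an equilibrium arise?

On directed graphs such questions are \pspace-complete already for the majority rule \cite{CLPT,DI22}. On undirected graphs, threshold rules are easy: after polynomially many steps the evolution enters a cycle of length at most two \cite{GO,GFP}, and this does not depend on the signs (see also \cite{GMRS}). Chatterjee, Ibsen-Jensen, Jecker and Svoboda \cite{CIJS} obtained such a bound for the {\em underpopulation} rules, a simplification of the Game of Life, by counting patterns in the histories of adjacent nodes. Di Ianni \cite{DI22} extended their argument to all local threshold-based dynamics on unsigned graphs, announced that signs do not affect the complexity of the majority rule, and went on to study underpopulation rules on signed graphs \cite{DI23}. This line of work raises two questions. How far does tractability on undirected graphs extend? And do negative relationships ever change the answer?

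Beyond thresholds, hardness has been established for particular rules. Barrett et al.\ \cite{BHM} proved \pspace-completeness for a suitably chosen symmetric local function. In \cite{CIJS} it is proved for one {\em overpopulation} rule. R\'ios-Wilson and Theyssier \cite{RT} proved that Conway's rule is universal on graphs, and Goles et al.\ \cite{GAMR} built Boolean gates for several classes of totalistic rules. The closest classification is that of Casadei, Castronuovo, Dennunzio and Margara \cite{CCDM}. It concerns the sixteen rules on cubic graphs that ignore a node's own state, and determines which of them can host every finite dynamical system.

\subsection*{Paper contributions}
This paper answers both questions for all {\em Life-like} rules. Such a rule is a pair $(B,S)$ of subsets of $\N=\{0,1,\dots\}$. A node with opinion 0 moves to 1 exactly when the number of neighbors pushing it to 1 is in $B$. A node with opinion 1 keeps it exactly when that number is in $S$.

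A subset of $\N$ is {\em upper} if it is closed upwards and {\em lower} if it is closed downwards. The rule $(B,S)$ is {\em tame} if one of the following holds:
\begin{itemize}
\item[(T1)] $B$ and $S$ are both upper or both lower;
\item[(T2)] $B=\emptyset$ or $S=\N$;
\item[(T3)] $B=\{0\}$ and $S=\N\setminus\{0\}$.
\end{itemize}
It is a {\em parity rule} if each of $B,S$ is the set of even numbers or the set of odd numbers.

{\sc Reachability} asks whether a given configuration is ever met, {\sc ReachTarget} whether all nodes of a given set ever hold opinion 1 simultaneously, and {\sc ReachEquilibrium} whether a fixed configuration is reached. In both theorems, membership in \pclass\ or \pspace\ assumes that $m\in B$ and $m\in S$ can be decided in time polynomial in $m$. Nothing else requires this assumption.

\begin{theorem}\label{thm:signed}
Fix a Life-like rule, and consider simple undirected signed graphs $G=(V,E,\lambda)$.
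\begin{itemize}
\item[(a)] If the rule is tame, every evolution meets $O(|V|+|E|)$ configurations and ends in a cycle of length at most two. The three problems are in \pclass.
\item[(b)] If it is a parity rule, the number of configurations met is not polynomially bounded, {\sc ReachTarget} is \np-complete, and {\sc Reachability} is in \np.
\item[(c)] Otherwise, {\sc Reachability} and {\sc ReachTarget} are \pspace-complete, even when the degree is bounded by a constant depending on the rule. Moreover, for some $\gamma>0$, infinitely many graphs have a cycle of at least $2^{|V|^\gamma}$ configurations.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:unsigned}
Fix a Life-like rule, and consider simple undirected unsigned graphs.
\begin{itemize}
\item[(a)] If the rule is tame, or if $B=[0,k]$ with $k\ge1$ and $S=\N\setminus\{0\}$, every evolution meets polynomially many configurations and ends in a cycle of length at most two. The three problems are in \pclass.
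\item[(b)] For every other rule, the number of configurations met is not polynomially bounded and {\sc ReachTarget} is \np-hard.
\item[(c)] The conclusions of Theorem \ref{thm:signed}(c) hold for every non-tame rule with $B$ and $S$ finite, and for every overpopulation rule $B=[k,\infty)$, $S=[0,j]$ with $k\ge1$, $j\ge0$.
\end{itemize}
\end{theorem}

Thus negative relationships destroy the polynomial bound for precisely one family, $B=[0,k]$ with $k\geq1$ and $S=\N\setminus\{0\}$. For these rules {\sc Reachability} jumps from \pclass\ to \pspace-complete. Theorem \ref{thm:unsigned} also settles the $2^{18}$ classical rules with $B,S\subseteq[0,8]$ on arbitrary unsigned graphs: {\sc Reachability} is in \pclass\ for 602 of them and \pspace-complete for all others. The overpopulation rule treated in \cite{CIJS} is the case $k=2$, $j=1$.

The obstacle to simulating a circuit is that each edge acts in both directions. The proofs in \cite{CIJS,DI22} use this symmetry as a constraint on histories. Here it is also used constructively: the histories are prescribed first, and the graph is built by balancing the numbers of neighbors they demand (Lemma \ref{lem:clocks}). Representing a bit by two nodes is standard, and assembling gadgets from compatible histories follows the approach of \cite{RT}.

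The classification does not include rules that depend on the degree, such as majority, although Lemma \ref{lem:threshold} covers all local threshold-based dynamics. No hardness is claimed for {\sc ReachEquilibrium}. On unsigned graphs, some non-parity rules with $B$ or $S$ infinite are only proved \np-hard, and their exact complexity is left open.

Section \ref{sec:tame} treats the tractable rules and Section \ref{sec:criteria} gives two hardness criteria. Sections \ref{sec:monotone} and \ref{sec:nonmonotone} contain the circuit simulations. The two theorems are proved in Sections \ref{sec:signed} and \ref{sec:unsigned}.

\section{Preliminary definitions and notations}
All graphs are undirected. A {\em signed graph} $G=(V,E,\lambda)$ has signs $\lambda:E\to\{-1,1\}$, and is {\em unsigned} if all signs are 1. A {\em configuration} is a map $\omega:V\to\{0,1\}$. Nodes with opinion 1 are called {\em live} and the others {\em dead}.

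A neighbor $v$ {\em pushes $u$ to 1} if $v$ is live and $\lambda(u,v)=1$, or if $v$ is dead and $\lambda(u,v)=-1$. The {\em count} $P(u)$ is the number of such neighbors. In the next configuration $\dyn(\omega)$, the node $u$ is live if and only if either it is dead and $P(u)\in B$ (it is {\em born}), or it is live and $P(u)\in S$. The {\em evolution} of $\omega$ is the sequence $\omega_t=\dyn^t(\omega)$, $t\ge0$. Its terms form the {\em evolution set}.

The expression $[\varphi]$ is 1 if the statement $\varphi$ is true and 0 otherwise. For $X\subseteq\N$, let $\overline X=\N\setminus X$. The set $X$ {\em has the pattern} $w$ if the binary word $w$ occurs at consecutive positions of its characteristic sequence. It is {\em monotone} if it is upper or lower. Hence $X$ is non-monotone exactly when it has both patterns 01 and 10.

The constructions use parallel edges and loops, where a loop makes a node its own neighbor once. An edge of {\em weight} $w$ stands for $w$ parallel edges, and degrees include multiplicities. Edges are positive and of weight 1 unless stated otherwise.

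\begin{lemma}\label{lem:reductions}
\begin{itemize}
\item[(i)] If at most $W\ge1$ edges join any two nodes, equal or not, there is a simple graph on $V\times\{1,\dots,2W\}$ in which all copies of each node reproduce its evolution. It has the same maximum degree, and it is unsigned if the given graph is.
\item[(ii)] (Rescaling.) Let $m_0,m_1\ge0$ and $d\geq1$, and put $B'=\{n:m_0+dn\in B\}$ and $S'=\{n:m_1+dn\in S\}$. Multiply all weights of $G$ by $d$, and give each node $m_0$ negative and $m_1$ positive loops. The new graph evolves under $(B,S)$ as $G$ does under $(B',S')$. No negative edge is introduced if $m_0=0$.
\item[(iii)] (Mirroring.) Reversing all opinions and all signs turns the evolutions under $(B,S)$ into those under the {\em mirror rule} $(\overline S,\overline B)$.
\end{itemize}
\end{lemma}
\begin{proof}
Both $K_{2W,2W}$ and $K_{2W}$ contain $W$ disjoint perfect matchings. For (i), replace each edge or loop by its own perfect matching, of the same sign, between the corresponding copies. In (ii), a node with opinion $i$ and former count $n$ has count $m_i+dn$. In (iii), all counts are unchanged.
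\end{proof}

By (i), the graphs constructed below need not be simple.

\section{Tractable rules: size of the evolution set}\label{sec:tame}
An evolution {\em settles in $L$ steps} if $\omega_{t+2}=\omega_t$ for some $t\le L$. It then meets at most $L+2$ configurations and ends in a cycle of length at most two. If $L$ is polynomial, direct simulation solves the three problems.

The first lemma is the classical energy bound of \cite{GO,GFP}, included for completeness.

\begin{lemma}\label{lem:threshold}
Let each node $u$ of a signed graph follow its own rule $(B_u,S_u)$. If all these sets are upper, or all are lower, every evolution settles in $O(|V|+|E|)$ steps.
\end{lemma}
\begin{proof}
In the upper case one may assume $B_u=[\theta^-_u,\infty)$ and $S_u=[\theta^+_u,\infty)$ with $0\le\theta^\pm_u\le\deg u+1$. Then $u$ is live at the next step if and only if
\[P(u)+(\theta^-_u-\theta^+_u)\,\omega(u)>\theta^-_u-\tfrac12 .\]
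Here $P(u)$ equals $\sum_v\lambda(u,v)\omega(v)$ plus the number of negative edges at $u$. So the condition has the form $(A\omega)(u)>\tau(u)$, where $A$ is a symmetric integer matrix and $\tau(u)\in\Z+\frac12$. The lower case has the same form, with $A$ and $\tau$ negated.

The quantity $H_t=\tau\cdot(\omega_t+\omega_{t+1})-\omega_{t+1}\cdot A\omega_t$ has absolute value $O(|V|+|E|)$. By the symmetry of $A$,
\[H_{t+1}-H_t=-(\omega_{t+2}-\omega_t)\cdot(A\omega_{t+1}-\tau),\]
which is at most $-\frac12$ whenever $\omega_{t+2}\ne\omega_t$.
\end{proof}

\begin{lemma}\label{lem:tame}
Under a tame rule, every evolution on a signed graph settles in $O(|V|+|E|)$ steps. Under $([0,k],\N\setminus\{0\})$, every evolution on an unsigned graph settles in $O(|V|(|V|+|E|))$ steps.
\end{lemma}
\begin{proof}
Lemma \ref{lem:threshold} covers (T1). Under (T2) each node changes at most once.

Under (T3) a node changes exactly when its count is 0. Suppose that $u$ has count 0 at time $t$ and a positive count at time $t+1$. Then some neighbor $v$ has changed and now pushes $u$ to 1. Since $v$ changed, $u$ was not pushing $v$ to 1 at time $t$. Since $u$ changed too, it does so at time $t+1$. From then on $u$ and $v$ push each other to 1, and neither changes again. Hence the steps in which a node changes form an interval, and $\omega_{t+2}(u)\ne\omega_t(u)$ for at most two values of $t$.

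For the last claim, let $K_t$ be the set of live nodes having a live neighbor at time $t$. Then $K_t\subseteq K_{t+1}$. As long as $K_t$ equals a fixed set $K$, the evolution agrees with the one in which nodes of $K$ follow $(\N,\N)$ and the others follow $([0,k],\emptyset)$. By Lemma \ref{lem:threshold}, within $O(|V|+|E|)$ steps the evolution settles or $K_t$ grows. It can grow at most $|V|$ times.
\end{proof}

\section{Hardness criteria: universality and counters}\label{sec:criteria}
The {\em Toffoli gate} maps $(a,b,c)$ to $(a,b,c\oplus ab)$. A {\em Toffoli map} is a bijection $\Phi$ of $\{0,1\}^{3n}$ that applies this gate to each of $n$ disjoint triples of coordinates and then permutes the coordinates.

A rule is {\em universal} on signed (or unsigned) graphs if there are constants $T$ and $\Delta$ with the following property. From any Toffoli map $\Phi$ one can compute in polynomial time a signed (or unsigned) graph of degree at most $\Delta$ and, for any given $x$, a configuration $\widehat x$, so that:
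\begin{itemize}
\item[(U1)] $\dyn^T(\widehat x)=\widehat{\Phi(x)}$;
\item[(U2)] if $0\le t<T$ and $(t,x)\ne(0,y)$, each of $\dyn^t(\widehat x)$ and $\widehat y$ has a live node that is dead in the other.
\end{itemize}
By Lemma \ref{lem:reductions}, a rule is universal on signed graphs if its mirror or one of its rescalings is. On unsigned graphs the same holds for rescalings with $m_0=0$.

\begin{lemma}\label{lem:universal}
A universal rule satisfies the conclusions of Theorem \ref{thm:signed}(c) on the corresponding class of graphs.
\end{lemma}
\begin{proof}
Two known facts on reversible computation are used.
\begin{itemize}
\item \cite{Epp} For every $L\in\pspace$ there are a length-preserving bijection $f$ of binary strings, a predicate $\rho$, and a map $w\mapsto(N,s)$, with $N$ in binary, such that $w\in L$ if and only if $\rho(f^N(s))=1$. The map, $\rho$, $f$ and $f^{-1}$ are computable in polynomial time.
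\item \cite{Ben,Tof} (see also \cite{Epp}) From Boolean circuits for a bijection $g$ of $\{0,1\}^r$ and for its inverse, one can compute in polynomial time a nonzero string $\eta$ and a sequence of Toffoli gates mapping $(v,\eta)$ to $(g(v),\eta)$ for all $v$.
\end{itemize}
Given $w$, let $g$ act on triples $(i,z,e)$, where $i$ is a binary counter with more than $2N$ values and $e$ is a bit. It applies $f$ to $z$ if $i<N$, adds $\rho(z)$ to $e$ modulo 2 if $i=N$, and applies $f^{-1}$ to $z$ if $N<i\le2N$. In all cases it then increments $i$ cyclically. The orbit of $(0,s,0)$ contains $(0,s,1)$ if and only if $w\in L$.

Let the gate sequence for $g$ have length $D$. Take a coordinate $(j,\ell)$ for each stage $j\in\Z_D$ and each line $\ell$ of the sequence. In stage $j$, the lines of the $j$-th gate form a triple. Every other line is the last member of a triple completed by two auxiliary coordinates. Let the permutation send $(j,\ell)$ to $(j+1,\ell)$ and fix the auxiliary coordinates. This defines a Toffoli map $\Phi$. Encode $v$ by writing $(v,\eta)$ in stage 0 and zeros elsewhere. The Toffoli gate fixes $000$, so the only nonzero stage advances by one at each step, and $\Phi^D$ maps the encoding of $v$ to that of $g(v)$. It is therefore \pspace-hard to decide whether $y$ lies in the orbit of $x$ under a given Toffoli map.

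By (U1) and (U2), this happens if and only if $\widehat y$ is reached from $\widehat x$. It is also equivalent to the live nodes of $\widehat y$ being all live at some time. Both problems are in \pspace, by simulating $2^{|V|}$ steps. Finally, taking for $g$ the increment modulo $2^r$ gives a cycle of at least $2^r$ configurations on a graph of size polynomial in $r$.
\end{proof}

A rule {\em has counters} if there is an integer $\kappa\ge1$ with the following property. For each $M\ge3$ one can compute, in time polynomial in $M$, an unsigned graph, a configuration and a set $U$ of nodes such that $U$ is entirely live at time $t$ if and only if $t=\kappa j$ for an integer $j\not\equiv0\pmod M$. Again, it suffices that a rescaling with $m_0=0$ has counters.

\begin{lemma}\label{lem:counters}
If a rule has counters, then on unsigned graphs {\sc ReachTarget} is \np-hard and the size of the evolution set is not polynomially bounded.
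\end{lemma}
\begin{proof}
This is the Chinese remainder reduction of \cite{SM}. Starting a counter from its configuration at time $\kappa(M-r)$ makes it forbid the residue $r$ modulo $M$ instead of 0. Disjoint unions of counters, with the union of their target sets, impose several such conditions on $j$.

Given a 3-CNF formula, assign the first odd primes $p_1,\dots,p_n$ to its variables. Forbid all residues modulo $p_i$ other than 0 and 1, so that $j$ encodes an assignment. For each clause, forbid the residue that falsifies it, modulo the product of the primes of its variables. Some $j$ survives if and only if the formula is satisfiable.

The union of one counter for each $p_i$ has size polynomial in $n$, and the length of its eventual cycle is a multiple of $p_1\cdots p_n\ge2^n$.
\end{proof}

\section{Rules with a monotone birth set: two simulations}\label{sec:monotone}
For a Toffoli map $\Phi$ and $T\in\{3,4\}$, define a graph $G_T$ with layers indexed by $\Z_T$, each divided into {\em cells}. Layer 1 has a cell for each triple, with eight nodes representing the assignments of that triple. Every other layer has a cell for each coordinate, with two nodes representing its values.

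A node of layer 1 is joined to the three nodes of layer 0 that contradict its assignment. It is also joined to the three nodes of layer 2 that contradict the output of $\Phi$ determined by that assignment. For $2\le s<T$, each node of layer $s$ is joined to the node of layer $s+1$ with the same coordinate and the opposite value.

Fix $x$. Let $t=rT+s$ with $r\in\Z$ and $0\le s<T$. Put $z_t(u)=1$ if $u$ lies in layer $s$ and agrees with $\Phi^r(x)$ (for $s\le1$) or with $\Phi^{r+1}(x)$ (for $s\ge2$). Put $z_t(u)=0$ otherwise. Exactly one node in each cell of layer $s$ has $z_t=1$. Since the Toffoli gate is a bijection, every $u$ in layer $t\bmod T$ satisfies
\begin{equation}\label{eq:nor}
\begin{split}
z_t(u)&=[\text{no neighbor $v$ of $u$ has $z_{t-1}(v)=1$}]\\
&=[\text{no neighbor $v$ of $u$ has $z_{t+1}(v)=1$}].
\end{split}
\end{equation}

\begin{lemma}\label{lem:over}
For $k\ge1$ and $j\ge0$, the rule $([k,\infty),[0,j])$ is universal on unsigned graphs.
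\end{lemma}
\begin{proof}
Rescaling with $m_0=m_1=0$ and $d=\max(k,j+1)$ reduces the claim to $k=1$, $j=0$. A node then changes exactly when its count is positive.

Take $G_4$. For each node $u$ add two adjacent nodes $b_u,b'_u$, each with a loop, and join $u$ to $b_u$. Let $b_u$ be live at the times with the same parity as the layer of $u$, and $b'_u$ at the other times. Both always have a positive count, so they do alternate. For $t$ of the same parity as the layer of $u$, prescribe
\[\omega_t(u)=z_t(u),\qquad \omega_{t+1}(u)=1-z_t(u).\]
At time $t$ the node $b_u$ is live, so $u$ changes, as prescribed. At time $t+1$ the live neighbors of $u$ are those with $z_{t+1}=1$. The rule therefore gives $u$, at time $t+2$, the opinion
\[z_t(u)\oplus[\text{no neighbor $v$ of $u$ has $z_{t+1}(v)=1$}].\]
The layer of $u$ is $t$ or $t+2$ modulo 4. By (\ref{eq:nor}), this opinion is $0=z_{t+2}(u)$ in the first case and $0\oplus z_{t+2}(u)$ in the second. Thus $\widehat x=\omega_0$ satisfies (U1).

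Condition (U2) is witnessed by the nodes $b_u,b'_u$ for odd $t$, by layers 0 and 2 for $t=2$, and by layer 0 for $t=0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $B=[0,k]$ with $k\ge0$. If $S$ has the pattern $01$ and omits some $h>k$, the rule is universal on unsigned graphs.
\end{lemma}
\begin{proof}
Choose $m\notin S$ with $m+1\in S$. Take $G_3$ with all weights $k+1$. Give each cell $h$ {\em helpers}, each having a loop of weight $m$ and joined to all nodes of the cell. Prescribe $\omega_t=z_t$ on $G_3$. Let the helpers of a cell in layer $s$ be live at times $s,s+1$ and dead at time $s+2$, modulo 3.

At these three times a helper has counts $m+1$, $m$ and 0, so it obeys the rule. A node $u$ of layer $s$ has count $h\notin B\cup S$ at time $s$, so it is dead at time $s+1$. Its count is then at least $h>k$, so it stays dead. At time $s+2$ its count is $k+1$ times the number of its live neighbors in layer $s-1$. By (\ref{eq:nor}), it is born exactly when prescribed. This proves (U1), and layers 0 and $t$ witness (U2).
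\end{proof}

\section{Rules with a non-monotone birth set: clocks and gates}\label{sec:nonmonotone}
In this section $B$ is non-monotone and $S\ne\N$. Fix $\alpha,\beta,\sigma\in\N$ with
\[\alpha\notin B,\quad\alpha+1\in B,\qquad\beta-1\in B,\quad\beta\notin B,\qquad\sigma\notin S.\]
Circuits are first built with the help of external periodic inputs. The next lemma shows how to generate these inputs inside the graph.

A {\em driven graph} of period $T\ge3$ is an unsigned graph partitioned into {\em blocks}. Each block $Q$ has a {\em drive} $d_Q:\Z_T\to\N$ and an {\em activity} $a_Q:\Z_T\to\{0,1\}$. At time $t$, the value $d_Q(t)$ is added to the count of every node of $Q$. An evolution is {\em regular} if each block $Q$ has exactly $a_Q(t)$ live nodes at every time $t$. Two times $s,t\in\Z_T$ are {\em distant} if $s-t\notin\{-1,0,1\}$. Put
\[K(s,t)=\sum_Q\bigl(\beta-d_Q(s)\bigr)\,a_Q(t).\]
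A {\em clock of phase $s$} is a node that is live exactly at the times congruent to $s$ modulo $T$.

\begin{lemma}\label{lem:clocks}
Suppose that
\begin{itemize}
\item[(i)] $K(s,t)=K(t,s)$ for all distant $s,t$, and
\item[(ii)] $\sigma\ge1$, or $d_Q(t)a_Q(t)=0$ for all $Q$ and $t$.
\end{itemize}
Then two copies of the driven graph can be completed, with clocks of every phase, to an unsigned graph that reproduces each regular evolution on both copies without any drive. If $T$, the drives, the block sizes and the degrees are bounded by constants, the new graph has bounded degree and is computable in polynomial time.
\end{lemma}
\begin{proof}
A node behaves as a clock of phase $s$ if its counts follow a {\em profile} $c:\Z_T\to\N$ with $c(s-1)\in B$, $c(s)\notin S$, and $c(t)\notin B$ for all other $t$. The {\em standard} profile has $c(s-1)=\alpha+1$, $c(s)=\sigma$, and $c(t)=\beta$ otherwise.

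For each $Q$ and $s$, add $d_Q(s)$ standard clocks of phase $s$, each joined to all nodes of $Q$. They supply exactly the drive. Such a clock receives $a_Q(t)$ from $Q$ at time $t$, so it still {\em demands} $c(t)-a_Q(t)$. This is nonnegative by (ii) and because $\alpha+1,\beta\ge1$. A clock joined to no block is {\em free}, and it demands $c(t)$.

Let $D(s,t)$ be the total demand at time $t$ of the clocks of phase $s$. Demands with $t=s$ are met by loops. If $s\ne t$ and $D(s,t)=D(t,s)$, match the units of demand counted on the two sides and insert one edge for each matched pair. This meets both demands. It remains to make $D$ symmetric.

Let $A(s)=\sum_Qa_Q(s)$. Add free standard clocks until there are $N-A(s)$ clocks of phase $s$, for the least possible common value $N$. For distant $s,t$,
\begin{align*}
D(s,t)&=\beta\bigl(N-A(s)\bigr)-\sum_Qd_Q(s)a_Q(t)\\
&=\beta\bigl(N-A(s)-A(t)\bigr)+K(s,t),
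\end{align*}
which is symmetric by (i).

Now duplicate everything, so that all differences $\delta_s=D(s,s+1)-D(s+1,s)$ are even. A {\em ring} consists of $T$ free clocks, one of each phase, with profiles $c_s$ such that $c_s(s)=\sigma$, $c_s(t)=\beta$ for $t$ distant from $s$, and
\[\bigl(c_s(s+1),c_{s+1}(s)\bigr)\in\{(\alpha,\alpha+1),(\beta,\beta-1)\}.\]
Adding a ring preserves the symmetry at distant pairs. It changes each $\delta_s$ by $-1$ or $+1$, and the sign can be chosen independently for each $s$. Hence $2+\max_s|\delta_s|$ suitable rings bring every $\delta_s$ to zero. Under the stated bounds there are linearly many clocks, each of bounded degree.
\end{proof}

A {\em pulse of phase $t$} is a block whose activity is 1 only at time $t$. Each of its nodes has a loop of weight $\sigma$, and any two of them are joined with weight $\beta$. Its drive is 0 at time $t$ and, unless stated otherwise, $\beta$ at the other times. So at time $t$ its live node has count $\sigma$ and dies, while its other nodes have count $\beta$ and stay dead. A {\em wire} is a pulse $X=\{x_0,x_1\}$. It {\em carries} the bit $a$ when $x_a$ is its live node. Negation amounts to exchanging the names of the two nodes.

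Each of the following three gadgets turns input wires into output wires. Times are given relative to the start of the gadget.

\paragraph{The splitter.}
The input $X$ has phase 0 and carries $a$. The outputs $Z^+,Z^-$ have phase 1. Join $x_j$ to $z^+_j$ and $z^-_{1-j}$ for $j=0,1$, and set
\[d_{Z^+}(0)=\alpha,\qquad d_{Z^-}(0)=d_X(1)=\beta-1.\]
At time 0 the counts of $z^+_j$ and $z^-_j$ are $\alpha+[a=j]$ and $\beta-1+[a\ne j]$. Hence both outputs carry $a$. At time 1 each $x_j$ has exactly one live neighbor, so its count is $\beta$ and it stays dead.

\paragraph{A conjunction when $B$ has the pattern 00.}
Since $B\neq\emptyset$, there are $p,p+1\notin B$ with $p+2\in B$ or $p-1\in B$. The inputs $X,Y$ have phase 0 and carry $a,b$. Use a pulse $W=\{w_{i,j}:i,j\in\{0,1\}\}$ of phase 1 and an output $Z$ of phase 2.

If $p+2\in B$, join $w_{i,j}$ to $x_i,y_j$ and set $d_W(0)=p$. Otherwise join it to $x_{1-i},y_{1-j}$ and set $d_W(0)=p-1$. In both cases $w_{a,b}$ alone is born. Join $w_{i,j}$ to $z_{i\wedge j}$ and set $d_Z(1)=\alpha$, so that $Z$ carries $a\wedge b$. Finally set $d_X(1)=d_Y(1)=d_W(2)=p$. At these times the nodes of these blocks have at most one live neighbor. Their counts are $p$ or $p+1$, so they stay dead.

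\paragraph{A conjunction when $B\cap[0,2]=\{0,2\}$ and $0,1\notin S$.}
Take $\alpha=\beta=\sigma=1$. The inputs are $Y$ of phase 0 and $Y'$ of phase 1, both carrying $b$, and $X$ of phase 1, carrying $a$. The outputs $Z^+,Z^-$ have phase 3. Two further blocks $Q^\pm=\{r^\pm_0,r^\pm_1,q^\pm\}$ are active at times 1 and 2. Delete the loops and the internal edge of $X$, make $Q^+$ a triangle, and join
\begin{itemize}
\item $y_j$ to $r^+_j$, $r^-_{1-j}$ and $q^-$, for $j=0,1$;
\item $x_1$ to $r^+_0,r^+_1,q^-$, and $x_0$ to $r^-_0,r^-_1,q^+$;
\item each of $z^+_1,z^-_0$ to $r^+_0$ and $y'_1$;
\item each of $z^+_0,z^-_1$ to $r^+_1$, $q^+$ and $y'_0$.
\end{itemize}
The blocks $Q^\pm$ have default drive 1. The drives are 0 at the following times:
\[\begin{array}{c|ccccccc}
\text{block}&Y&Y'&X&Q^+&Q^-&Z^+&Z^-\\\hline
\text{times}&0,1,2&1,3&1,2&1,2,3&0,1&1,3&1,2,3
\end{array}\]
The live node of $Q^\pm$ at time 1 is meant to be $r^\pm_b$. At time 2 it is meant to be $r^\pm_{1-b}$ if $a=1$, and $q^\pm$ if $a=0$. Both outputs are meant to carry $ab$. With these histories, every input node has count 1 at its phase and at the two following times. The other counts, drives included, are as follows.
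\[\begin{array}{c|cccc}
&t=0&t=1&t=2&t=3\\\hline
r^+_j&1+[b=j]&a+[b\ne j]&[\text{$r^+_j$ is dead}]&1\\
q^+&1&2-a&[\text{$q^+$ is dead}]&1\\
r^-_j&[b\ne j]&1-a&1&1\\
q^-&1&a&1&1\\
z^+_j&&1&1+[ab=j]&\\
z^-_j&&1&[ab\ne j]&
\end{array}\]
A live node always has count 0 or 1, so it dies. A dead node is born exactly at counts 0 and 2. The table therefore yields the intended histories.

This gadget changes some drives at times distant from an active time. It contributes 1 to $K(2,0)$ through $Y$, and 1 to $K(0,2)$ through $Q^-$. It contributes 2 to $K(3,1)$ through $Y'$ and $Q^+$, and 2 to $K(1,3)$ through $Z^+$ and $Z^-$. It makes no other contribution at distant pairs.

\begin{lemma}\label{lem:nonmonotone}
Let $B$ be non-monotone and $S\ne\N$. Then the rule has counters. It is universal on unsigned graphs if $B$ has the pattern $00$, or if $B\cap[0,2]=\{0,2\}$ and $0,1\notin S$.
\end{lemma}
\begin{proof}
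Let $T\ge5$. Connect gadgets, with phases taken modulo $T$, so that each wire is an output of exactly one gadget and an input of at most one. Consider a wire of phase $t$. The gadget producing it affects its counts only at times $t-2,t-1$, and the gadget reading it only at times $t,t+1,t+2$. These five times are distinct, so the verifications above do not interfere with each other. At every remaining time a block either has no live neighbor and drive $\beta$, or is a pulse at its own phase. The intended histories thus form a regular evolution.

The first two gadgets contribute nothing to $K$ at distant pairs, and the third contributes symmetrically. Only $Q^-$ has a positive drive while active, and there $\sigma=1$. Hence Lemma \ref{lem:clocks} applies.

For counters, take $T=5$ and a cyclic chain of $5M$ splitters, each reading one output of the preceding one. The $M$ chain wires of phase 0 rotate their bits every five steps. Initially let one of them, $X$, carry 0 and the others 1. Then $U=\{x_1\}$ and $\kappa=5$ meet the definition.

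If a conjunction is available, write the Toffoli gate as a fixed circuit of conjunctions and negations. Use splitters to duplicate and delay bits, so that the three inputs have phase 0 and the three outputs leave splitters at a common constant time $T\ge5$. Take one such circuit for each triple of $\Phi$, and identify outputs with inputs according to the permutation. Let $\widehat x$ be the configuration at time 0 when the input wires carry $x$. Then (U1) holds. The clocks witness (U2) for $t\ne0$, and the input wires witness it for $t=0$.
\end{proof}

\section{Undirected signed graphs: the classification}\label{sec:signed}
\begin{lemma}\label{lem:plateau}
Let $B$ be non-monotone and $S\ne\N$. If $B$ or $S$ has the pattern $00$, the rule is universal on signed graphs.
\end{lemma}
\begin{proof}
If $B$ has the pattern 00, apply Lemma \ref{lem:nonmonotone}. Otherwise an occurrence of 10 in $B$ extends to 101, starting at some $m_0$, and $S$ has the pattern 00 starting at some $m_1$. The rescaling with these values and $d=1$ satisfies the second condition of Lemma \ref{lem:nonmonotone}.
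\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Part (a) is Lemma \ref{lem:tame}. The lower bounds in (b) follow from Lemmas \ref{lem:nonmonotone} and \ref{lem:counters}. Under a parity rule, $\dyn$ is an affine map over the two-element field. One can guess $t<2^{|V|}$ and compute $\omega_t$ by repeated squaring, so both problems are in \np.

For (c), by Lemma \ref{lem:universal}, it suffices to prove universality. Since the rule is not tame, $B\ne\emptyset$ and $S\ne\N$.

Suppose first that both sets are monotone. As (T1) fails, there are two possibilities. If $B=[k,\infty)$ and $S=[0,j]$ with $k\ge1$, Lemma \ref{lem:over} applies. Otherwise $B=[0,k]$ and $S=[j,\infty)$ with $j\ge1$. If $j\ge2$, rescaling with $m_0=k$, $m_1=0$, $d=1$ gives $(\{0\},[j,\infty))$. If $j=1$, then $k\ge1$ because (T3) fails, and the mirror rule is $(\{0\},[k+1,\infty))$. In both cases Lemma \ref{lem:lower} applies with $h=1$.

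Suppose now that one of the sets is non-monotone. Mirroring preserves the tame rules and the parity rules, so assume that it is $B$. By Lemma \ref{lem:plateau}, assume also that neither $B$ nor $S$ has the pattern 00.

If $S$ is monotone, this forces $S=\N\setminus\{0\}$, and the mirror rule is $(\{0\},\overline B)$. Being non-monotone, $\overline B$ has the pattern 01 and omits a positive number. Lemma \ref{lem:lower} applies.

If $S$ is non-monotone, Lemma \ref{lem:plateau} applies to $(\overline S,\overline B)$ unless neither $B$ nor $S$ has the pattern 11. But then both characteristic sequences alternate, and the rule is a parity rule.
\end{proof}

\section{Undirected unsigned graphs: the boundary of tractability}\label{sec:unsigned}
Mirroring and negative loops are not available on unsigned graphs. Three further constructions cover the rules left out by Sections \ref{sec:monotone} and \ref{sec:nonmonotone}. The first resembles the shift register of \cite{CCDM}, in which attached nodes offset the backward influence along a cycle.

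\begin{lemma}\label{lem:rings}
The rule has counters in each of the following cases:
\begin{itemize}
\item[(i)] $B\supseteq[1,\infty)$, $0\notin S$, $1\in S$, and $L+1\notin S$ for some $L\ge1$;
\item[(ii)] $B\supseteq[k,\infty)$ for some $k\ge1$, and $S=\N\setminus\{1\}$;
\item[(iii)] $B=[0,k]$, and $\overline S$ has a largest element $j$, with $1\le j\le k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $w:\Z_N\to\{0,1\}$ be a cyclic word avoiding 00 and 111. Take a cycle of nodes $v_i$, $i\in\Z_N$, each with $L$ pendant neighbors. At time $t$ give $v_i$ the opinion $w(t-i)$, and its pendant neighbors the opinion $w(t-i-1)$. A node currently reading position $s$ of $w$ has count $w(s+1)+(L+1)w(s-1)$ if it is on the cycle, and $w(s+1)$ if it is pendant. The counts are therefore
\[\begin{array}{c|cccc}
w(s-1)w(s)w(s+1)&101&010&011&110\\\hline
\text{cycle node}&L+2&0&1&L+1\\
\text{pendant node}&1&0&1&0
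\end{array}\]
and the next opinion is always $w(s+1)$. Take the disjoint union of the graphs for $w=1010$ and $w=0110(10)^{M-3}11$, with positions numbered from 0. The second word has length $2M$, and its only zero at an even position is at position 0. Let $U$ consist of the two nodes $v_0$, and let $\kappa=2$.

(ii) For $i\in\Z_{2M}$ take nodes $v_i$, $\ell_i$ and $g_{i,1},\dots,g_{i,k}$. Insert the edges $v_iv_{i+1}$, $v_i\ell_i$, $g_{i,j}\ell_i$ and $g_{i,j}v_{i+1}$, and the edges $g_{i,j}g_{i+1,j}$ of weight $k$. At time $t$, put $s=t-i\in\Z_{2M}$. Let $v_i$ be live when $s\ne0$, let $\ell_i$ be live when $s$ is even or $s=1$, and let $g_{i,j}$ be live when $s$ is odd. Then:
\begin{itemize}
\item $v_i$ has count 1 for $s=-1$, at least $k$ for $s=0$, and at least 2 otherwise;
\item $\ell_i$ has count $[s\ne0]$ for even $s$, and $k+1$ for odd $s$;
\item $g_{i,j}$ has count $[s=1]+[s\ne1]=1$ for odd $s$, and at least $2k$ for even $s$.
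\end{itemize}
All nodes thus obey the rule. Take $U=\{v_0,g_{1,1}\}$ and $\kappa=2$.

(iii) Take one node for each nonempty proper cyclic interval $I$ of $\Z_M$, live at time $t$ when $t\bmod M\in I$. Add a live node $o$ with a loop of weight $j+1$, which stays live forever. Write $I^c$ for the complementary interval and $I^-$ for $I$ without its last point. Join each complementary pair with weight $k-j$. Whenever $|I|\ge2$, join $I^-$ to both $I$ and $I^c$. Join $I$ to $o$ with weight $j$ if $|I|=M-1$, and with weight $j-1$ otherwise.

If $|I|<M-1$, then $I=J^-$ for exactly one interval $J$, and the resulting edges to $J$ and $J^c$ contribute 1 to the count of $I$ at all times. The edges to $I^-$ and $(I^c)^-$, where these are nonempty, together contribute 1 unless $t$ is the last point of $I$ or of $I^c$. The count of $I$ at time $t$ is therefore
\[j+(k-j)[t\notin I]+[\text{$t$ is the last point of neither $I$ nor $I^c$}].\]
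While $I$ is live, this is $j\notin S$ at the last point of $I$ and $j+1\in S$ before it. While $I$ is dead, it is $k\in B$ at the last point of $I^c$ and $k+1\notin B$ before it. Let $U$ consist of the interval $\Z_M\setminus\{0\}$, and let $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unsigned}]
Part (a) is Lemma \ref{lem:tame}.

For (c), Lemma \ref{lem:over} covers the overpopulation rules. Let $B,S$ be finite and the rule not tame. If $B$ is non-monotone, it has the pattern 00 and Lemma \ref{lem:nonmonotone} applies. Otherwise $B=[0,k]$ and $S$ is not lower, so Lemma \ref{lem:lower} applies. Lemma \ref{lem:universal} then gives (c).

For (b), by Lemmas \ref{lem:universal} and \ref{lem:counters}, it suffices to show that each rule outside (a) is universal on unsigned graphs or has counters. Here $B\ne\emptyset$ and $S\ne\N$. Lemma \ref{lem:nonmonotone} covers non-monotone $B$, so two cases remain.

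Let $B=[0,k]$. Then $S$ is not lower, so it has the pattern 01. If $S$ omits a number greater than $k$, Lemma \ref{lem:lower} applies. Otherwise $\max\overline S\le k$. The case $\max\overline S=0$ belongs to (a), and the others to Lemma \ref{lem:rings}(iii).

Let $B=[k,\infty)$ with $k\ge0$. Then $S$ is not upper. All rescalings below have $m_0=0$.
\begin{itemize}
\item Suppose that $S$ is finite and $k\ge1$. Taking $m_1=\max S$ and $d=k$ gives $([1,\infty),\{0\})$, and Lemma \ref{lem:over} applies.
\item Suppose that $S$ is finite and $k=0$. As (T1) fails, $S$ has the pattern 01, starting at some $m_1$. Taking $d=1$ gives case (i) of Lemma \ref{lem:rings}.
\item Suppose that $\overline S$ is finite. Let $e=\max\overline S$ and choose $m_1\in S$ with $m_1<e$. Taking $d=e-m_1$ gives case (ii).
\item Suppose that $S$ and $\overline S$ are both infinite. Membership in $S$ cannot be eventually periodic with both periods $k+1$ and $k+2$. Let $d$ be one for which it is not. Along some residue class modulo $d$, membership changes infinitely often. So there are $m_1$ and $L\ge1$ with $m_1\notin S$, $m_1+d\in S$ and $m_1+(L+1)d\notin S$. This gives case (i).\qedhere
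\end{itemize}
\end{proof}

\end{document}
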